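# What Is Left of an Entity at Constant Noise? A Shattering Law for Random-Order Transitivity Pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entity-resolution systems save oracle calls by skipping every pair whose answer follows from transitivity. Gui and Shen (2026) computed the cost of this shortcut to first order in the error rate $\delta$. For $m$ records of one entity queried in random order, their bounds become uninformative once $\delta\gg m^{-1/3}$, and they asked whether interacting errors then repair each other or separate almost all pairs. We determine the outcome. The entity shatters into order $N=(\eta^3m)^{1/4}$ pieces of comparable size, where $\eta=\delta/(1-\delta)$. At any fixed error rate, however small, a typical record ends in a block of order $m^{3/4}$ records. The rescaled block sizes converge to one deterministic law that does not depend on $\delta$, and pairwise recall is $(c_*+o(1))/N$ in probability for a universal constant $c_*$. We also prove that the loss has a limit at $\delta=\lambda m^{-1/3}$ and that this limit tends to 1 as $\lambda\to\infty$. The proof identifies a short period, governed by a coagulation equation with kernel $xye^{-xy}$, in which the final size distribution is decided.

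## 1 INTRODUCTION

A system that deduplicates records with a language model or a crowd need not ask about every pair. Once it has accepted that $A$ matches $B$ and that $B$ differs from $C$, it can conclude that $A$ differs from $C$ (Wang et al., 2013; Vesdapunt et al., 2014). If the second answer was wrong, the conclusion is wrong too.

Gui and Shen (2026) measured this effect one error at a time. For $m$ records of one entity, they showed that the first-order risk is the error rate $\delta$ times the Wiener index of the noiseless query tree. A pivot order loses at most a fraction $2\delta$ of the pairs in expectation, while a random order amplifies errors by order $m^{1/3}$.

However, an oracle's error rate does not fall as the data grow. At fixed $\delta$, a typical path in the random query tree carries many errors. The lower bound of Gui and Shen on the lost fraction then tends to 0, and their upper bound tends to 1. They also show that adding errors can reduce the loss, because pieces cut off by different errors may reunite. They leave open whether the loss converges at $\delta=\lambda m^{-1/3}$, and whether it approaches 1 as $\lambda\to\infty$.

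We analyze the process with all its errors present. Write $\eta=\delta/(1-\delta)$ and $N=(\eta^3m)^{1/4}$. We obtain the following results.

- **A shattering law.** Whenever $\delta\gg m^{-1/3}$ and $1-\delta\gg1/m$, almost all records end in blocks of order $m/N$ records. At constant noise this gives order $m^{1/4}$ blocks of size $m^{3/4}$ (Theorem 2).
- **Universality.** The rescaled size distribution has one deterministic limit throughout this range. Recall is asymptotic to $c_*/N$, and a parameter-free equation characterizes $c_*$ (Section 5).
- **The critical window.** At $\delta=\lambda m^{-1/3}$ the lost fraction converges in distribution, and its limiting mean tends to 1 as $\lambda\to\infty$. This answers both questions above (Theorem 3).
- **The cost of repair by voting.** Under a random order, majority voting has a sharp threshold at a constant times $\log m$ votes per question (Corollary 4).

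All proofs are in Appendix A.

## 2 RELATED WORK

**Transitivity with a noisy oracle.** Gruenheid et al. (2015) and Galhotra et al. (2018) design procedures that protect transitive inference against errors. The closest work is that of Gui and Shen (2026), whose model we use unchanged. The same merge-unless-forbidden rule is known in image segmentation as the mutex watershed (Wolf et al., 2019). Our theorems describe its output on a complete graph with independent random signs and priorities.

**Constrained random graph processes.** Logan et al. (2018) study the random graph process in which $k$ marked vertices must stay in different components, and they propose the study of general forbidden sets. Their work and that of Addario-Berry and Barrett (2022) show that the largest final component has $(1-o(1))m$ vertices if $k\ll m^{1/3}$ and $o(m)$ vertices if $k\gg m^{1/3}$. Those results give no limit law above the threshold. In our process the forbidden pairs are random and arrive over time, so the number of blocks is itself unknown. Their monotone coupling is also unavailable. We borrow from Logan et al. the comparison of late growth with a rich-get-richer urn.

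**Coagulation.** Convergence of stochastic coalescents to Smoluchowski's equation is classical (Norris, 1999). Our uniqueness proof adapts the tail-function distance of Fournier and Laurençot (2006) to a solution that has infinite mass and starts at time $-\infty$. In the critical window we use the multiplicative coalescent of Aldous (1997).

## 3 SETTING AND EXPOSURE LEMMA

**Pipeline and loss.** All $m$ records belong to one entity. Each pair's answer is "different" with probability $\delta\in(0,1)$, independently, and "same" otherwise. The pipeline starts from singleton *blocks* and scans the pairs in uniformly random order. It skips a pair that lies in one block or joins two blocks already declared different. Otherwise it accepts the answer and either merges the two blocks or declares them different. Merged blocks inherit all declarations.

The *recall* is the fraction of pairs that end in a common block:
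$$
\mathrm{Rec}=\sum_B\binom{|B|}2\Big/\binom m2 .
$$
The lost fraction is $1-\mathrm{Rec}$. Put
$$
\eta=\frac{\delta}{1-\delta},\qquad \sigma=(\eta/m)^{1/4},\qquad N=\sigma^3m=(\eta^3m)^{1/4}.
$$
We let $m\to\infty$ with $\delta=\delta(m)$ in one of two regimes.

- **(S)** $\delta^3m\to\infty$ and $(1-\delta)m\to\infty$. Equivalently, $N\to\infty$ and $\sigma\to0$.
- **(W)** $\delta m^{1/3}\to\lambda\in(0,\infty)$. Then $N\to\lambda^{3/4}$ and $\sigma\to0$.

**Continuous time.** In time $\tau\ge0$, give each pair independent Poisson streams of *positive edges*, at rate $1/m$, and *negative edges*, at rate $\eta/m$. A positive edge between two blocks merges them unless a negative edge already joins them. In that case it is *refused*. First arrivals on the pairs produce a uniform order and independent answers with error rate $\delta$. Later arrivals do not affect the blocks, so this process realizes the pipeline.

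We write $\tau=1+\sigma t$ and index the process by $t$. The *mass* of a set $A$ is $x_A=\sigma^2|A|$. Between disjoint sets $A$ and $B$, positive edges then arrive at rate $x_Ax_B/N$. The number of negative edges between them is Poisson with mean $\tau x_Ax_B$.

A *component* is a connected component of all positive edges, including refused ones. Components follow the Erdős–Rényi process, and each is a union of blocks. Let $\mathcal F_t$ record the positive edges up to time $t$ and which of them were refused. Let $H_t$ be the set of pairs of distinct blocks joined by a positive edge.

**Lemma 1 (Exposure lemma).** *Every pair in $H_t$ is joined by a negative edge. If two distinct blocks satisfy $\{A,B\}\notin H_t$, then given $\mathcal F_t$ and all future positive edges, no negative edge joins them at time $t$ with probability $e^{-\tau x_Ax_B}$. Hence, in the filtration $(\mathcal F_t)$, blocks $A$ and $B$ merge at rate*
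$$
N^{-1}x_Ax_B\,e^{-\tau x_Ax_B}\,\mathbf 1\{\{A,B\}\notin H_t\}.
$$

## 4 THE SHATTERING LAW

Given the final partition, let $\rho^m$ be the law of $N|B(v)|/m$, where $B(v)$ is the block of a uniformly chosen record $v$.

**Theorem 2 (Shattering law).** *There is a probability measure $\rho$ on $(0,\infty)$ with finite second moment such that, for every sequence in regime (S),*
$$
\int f\,d\rho^m\longrightarrow\int f\,d\rho\qquad\text{in probability}
$$
*for every continuous $f$ with $|f(z)|\le C(1+z)$. In particular, with $c_*=\int z\,\rho(dz)\in(0,\infty)$,*
$$
\Big(\frac{\delta}{1-\delta}\Big)^{3/4}m^{1/4}\;\mathrm{Rec}\longrightarrow c_*\qquad\text{in probability.}
$$

The exponent has a short explanation. Two blocks larger than $\sqrt{m/\eta}=\sigma^{-2}$ are likely to be joined by a negative edge. Blocks reach this size at time $\tau=1+O(\sigma)$, when order $\sigma m$ records lie in such blocks. This creates order $\sigma^3m=N$ large blocks that cannot merge with one another, and they divide the remaining records among themselves.

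**Theorem 3 (Critical window).** *In regime (W), $\mathrm{Rec}$ converges in distribution to a variable $\mathcal R_\lambda$ whose law depends only on $\lambda$. Moreover, $\lambda^{3/4}\mathcal R_\lambda\to c_*$ in probability as $\lambda\to\infty$. Hence the expected lost fraction converges to $\Lambda(\lambda)=1-\mathbb E\mathcal R_\lambda$, and $\Lambda(\lambda)\to1$.*

*Table 1: Recall for one entity under a random order. A pivot order has expected recall at least $1-2\delta$ in every row.*

| Error rate | Recall | Reference |
|---|---|---|
| $\delta\ll m^{-1/3}$ | mean $1-O(\delta m^{1/3})$ | Gui and Shen (2026) |
| $\delta\sim\lambda m^{-1/3}$ | converges in law to $\mathcal R_\lambda$ | Theorem 3 |
| regime (S), including fixed $\delta$ | $\sim c_*\,\eta^{-3/4}m^{-1/4}$ in probability | Theorem 2 |

**Corollary 4.** *(i) Suppose there are several entities and cross-entity answers are correct. Then Theorems 2 and 3 apply to each entity, with $m$ equal to its size.*

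*(ii) Fix $\delta\in(0,\frac12)$ and let $I=-\frac12\log(4\delta(1-\delta))$. Replace each answer by the majority of an odd number $(\kappa+o(1))\log m$ of independent answers. Then recall tends in probability to 0 if $\kappa<1/(3I)$, and to 1 if $\kappa>1/(3I)$.*

A pivot order reaches any fixed expected recall below 1 with a number of votes that does not depend on $m$.

## 5 COAGULATION AND FREEZING

The proof treats bounded $t$ by a law of large numbers. It then shows that the distribution of block proportions barely changes afterwards.

### 5.1 The Coagulation Period

Write $\langle f,\mu\rangle=\int f\,d\mu$. For measures on $(0,\infty)$ with finite first moment, let
$$
d(\mu,\mu')=\int_0^\infty|\mu(u,\infty)-\mu'(u,\infty)|\,du .
$$
This metric is complete and separable. Let $\mu^m_t$ put weight $x_B/N$ at the point $x_B$ for each block $B$ at time $t$. For $t<0$, define
$$
\nu_t(dx)=(2\pi)^{-1/2}x^{-3/2}e^{-t^2x/2}\,dx,\qquad\text{so that}\quad\langle x,\nu_t\rangle=1/|t| .
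$$

An *eternal solution* is a $d$-continuous family $(\mu_t)_{t\in\mathbb R}$ with two properties. First, for every Lipschitz $f$ with $f(0)=0$,
$$
\langle f,\mu_t\rangle-\langle f,\mu_s\rangle=\int_s^t\!\iint[f(x+y)-f(x)]\,xe^{-xy}\,\mu_r(dx)\mu_r(dy)\,dr. \tag{1}
$$
Second, $\langle x,\mu_t\rangle\le1/|t|$ for $t<0$, and $n^2d(\mu_{-n},\nu_{-n})\to0$ as the integer $n\to\infty$. Equation (1) is Smoluchowski's equation with kernel $xye^{-xy}$, written for the mass distribution.

**Proposition 5 (Coagulation limit).** *There is exactly one eternal solution. In regime (S), $d(\mu^m_t,\mu_t)\to0$ in probability, uniformly on compact time intervals. For each $t$, also $\langle x^2,\mu^m_t\rangle\to\langle x^2,\mu_t\rangle<\infty$ in probability.*

**Proposition 6 (Growth bound).** *For $t\ge2$, $\langle x,\mu_t\rangle\le Ct^2\log t$ and $\langle x^2,\mu_t\rangle\le Ct^3\log^2t$.*

The bound holds because a larger block has a smaller relative growth rate.

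### 5.2 The Freezing Period

Let $\Gamma_t$ be the largest component. For a block $B\subseteq\Gamma_t$, put $z_B=N|B|/|\Gamma_t|$. Define
$$
X_t(\varphi)=\frac1N\sum_{B\subseteq\Gamma_t}\varphi(z_B),\qquad \Phi_t=X_t(z^3+z^\alpha),\qquad\alpha=\tfrac7{10}.
$$
At $t=\infty$ the component $\Gamma_t$ contains every record, so $X_\infty(zf(z))=\int f\,d\rho^m$.

Call an event depending on $m$ and $T$ *typical* if its probability satisfies $\lim_{T\to\infty}\liminf_{m\to\infty}\mathbb P=1$. Call a variable $Y$ *negligible* if $\{|Y|\le\gamma\}$ is typical for every $\gamma>0$.

**Proposition 7 (Freezing).** *In both regimes:*

*(i) The event $\{\sup_{t\ge T}\Phi_t\le T^{1/40}\}$ is typical.*

*(ii) If $\varphi$ is continuous on $(0,\infty)$ and $\varphi(z)=o(z^\alpha+z^3)$ at $0$ and at $\infty$, then $X_\infty(\varphi)-X_T(\varphi)$ is negligible.*

The difficulty is that refusals keep creating tiny blocks, and a few large blocks might absorb them all. The concave term $z^\alpha$ charges for each tiny block when it is created. Absorbing the block releases this charge, which pays for the increase of $z^3$ up to a summable error.

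The limit in Theorem 2 is obtained from the eternal solution. For smooth $f$ with compact support in $(0,\infty)$,
$$
\int f\,d\rho=\lim_{t\to\infty}\frac1{2t}\int f\Big(\frac x{2t}\Big)\mu_t(dx),\qquad\text{and}\qquad c_*=\lim_{t\to\infty}\frac{\langle x,\mu_t\rangle}{4t^2}. \tag{2}
$$

## 6 DISCUSSION

At constant noise, the query order decides whether a large entity is recovered at all. With the same oracle, a pivot order keeps an expected fraction at least $1-2\delta$ of the pairs, while a random order keeps a fraction of order $m^{-1/4}$.

We have no closed form or numerical value for $c_*$. The simulations of Gui and Shen at error rates of 1%–20% have $N<1.4$, so they do not test the asymptotics. We prove that $N\cdot\mathrm{Rec}$ converges in probability, which gives $\mathbb E\,\mathrm{Rec}\to0$, but we do not prove that its mean converges. False "same" answers between different entities, and similarity-based orders, remain open at constant noise.

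## A Proofs

Throughout, $m$ is large. Constants $c,C>0$ do not depend on $m$, $t$ or $T$. In regime (W) they may depend on $\lambda$. On any fixed interval of $t$ we may assume $\frac12\le\tau\le2$.

### A.1 Exposure and random-graph estimates

**Proof of Lemma 1.** A positive edge between two current blocks was refused. So a negative edge joins the two blocks it met, and hence joins the current blocks containing them.

Now fix all positive edges and a history of refusals up to time $t$. This history is determined by the negative edges in sets $A'\times B'$, where $A'$ and $B'$ are past blocks met by a positive edge. If such a set meets $A\times B$, then one of $A',B'$ lies in $A$ and the other in $B$, so $\{A,B\}\in H_t$. Otherwise the negative edges in $A\times B$ are independent of the history. $\square$

Let $\mathcal G$ be the σ-field generated by the entire history of the partition into components. Suppose a component $D$ contains $b_D$ blocks and $n_D$ negative edges at a $\mathcal G$-measurable time. Its blocks are connected by pairs in $H_t$, and negative edges are independent of $\mathcal G$. Lemma 1 therefore gives
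$$
b_D-1\le n_D,\qquad \mathbb E[n_D\mid\mathcal G]\le\tau x_D^2/2. \tag{3}
$$

**Known results.** The positive graph is $G(m,p)$ with $p=1-e^{-\tau/m}$. Write $s=\tau-1=\sigma t$, and let $D(v)$ be the component of $v$.

**(F1)** (van der Hofstad, 2017, Chs. 3–4.) The probability $\mathbb P(|D(v)|\ge k)$ lies between the corresponding tails of the total progeny of branching processes with $\mathrm{Bin}(m-k,p)$ and $\mathrm{Poisson}(\tau)$ offspring. A total progeny equals $k$ with probability $k^{-1}\mathbb P(S_k=k-1)$, where $S_k$ is a sum of $k$ offspring variables. The Poisson tail is at most $C(s_++k^{-1/2})$. The number of vertices in components of size at least $k$ has variance at most $m\,\mathbb E|D(v)|$.

**(F2)** Let $\beta$ be the positive root of $1-\beta=e^{-\tau\beta}$. It satisfies $s/\tau\le\beta\le2s/\tau$, and $\beta\sim2s$ as $s\to0$. Fix $\gamma>0$. With probability tending to 1 as $m\to\infty$ and then $a\to\infty$, the two largest component sizes satisfy
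$$
|L_1-\beta m|\le\gamma\beta m,\qquad L_2\le\gamma\beta m
$$
simultaneously for all $s\ge am^{-1/3}$. Near criticality this is due to Łuczak (1990); see Logan et al. (2018, Lemma 4.4). The full statement also follows from the tail bounds of Bollobás and Riordan (2017), by a union bound over a geometric grid of $s$ and monotonicity.

**(F3)** (Aldous, 1997.) If $sm^{1/3}\to a\in\mathbb R$, the ordered component sizes divided by $m^{2/3}$ converge in distribution in $\ell^2$ to a sequence $\mathbf y(a)$ with positive entries. Joining entries $i,j$ independently with probability $1-e^{-by_iy_j}$ produces components whose masses are distributed as $\mathbf y(a+b)$.

Define $\nu^m_t$ like $\mu^m_t$, with components in place of blocks. For increasing $f\ge0$, the quantity $\langle f,\mu^m_t\rangle$ increases with $t$ and is at most $\langle f,\nu^m_t\rangle$. For $t>0$, call a component *small* if it has at most $c_0ms/\tau$ vertices. The constant $c_0\le1/40$ is chosen in the next proof.

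**Lemma 8.** *(a) $\mathbb E\,\nu^m_t[u,\infty)\le C(t_++u^{-1/2})$. For fixed $t<0$, $\mathbb E\langle x,\nu^m_t\rangle\le1/|t|$ and $\mathbb E\langle x^3,\nu^m_t\rangle\le C|t|^{-5}$.*

*(b) In regime (S), $\mathbb E\,d(\nu^m_t,\nu_t)\to0$ for fixed $t<0$.*

*(c) For all $t\ge1$ and $r\ge1$,*
$$
\mathbb E\,\frac1N\sum_{D\text{ small}}x_D^{1+r}\le C_r\,t^{1-2r}e^{-c\tau}.
$$

**Proof.** We use $\mathbb E\langle f,\nu^m_t\rangle=\sigma^{-1}\mathbb E f(\sigma^2|D(v)|)$.

(a) The tail bound is (F1). For $\frac12\le\tau<1$, the Poisson progeny has mean $1/|s|$ and equals $k$ with probability at most $Ck^{-3/2}e^{-s^2k/2}$. This gives both moment bounds.

(b) Take $k=\lceil u\sigma^{-2}\rceil$, so that $k/m=O(\sigma/N)=o(\sigma)$. Both branching processes in (F1) then have offspring mean $1+\sigma t+o(\sigma)$. The progeny formula and Stirling's formula give $\mathbb E\nu^m_t[u,\infty)\to\nu_t[u,\infty)$. The variance is at most $1/(N|t|)$ by (F1). Integrate over $u$, using the dominating function $C_t\min(u^{-1/2},u^{-3})$ from (a).

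(c) It suffices to show $\mathbb E[|D(v)|^r;D(v)\text{ small}]\le C_rs^{1-2r}e^{-c\tau}$. Write $P_m(k)=\mathbb P(|D(v)|=k)$. This equals $\binom{m-1}{k-1}(1-p)^{k(m-k)}$ times the probability that $G(k,p)$ is connected.

Suppose $\tau\le20$. Put $m'=\lfloor m/\tau\rfloor$ and keep the same $p$. For $k\le c_0ms/\tau$,
$$
\frac{P_m(k)}{P_{m'}(k)}\le\Big(e^{-s}\,\frac{m-k}{m'-k}\Big)^k\le\Big(e^{-s}\big(1+s+Cc_0s^2+C/m\big)\Big)^k\le e^{-cs^2k}.
$$
The last step holds for small $c_0$, because $ms^2\ge N/\sigma\to\infty$. Applying (F1) to $G(m',p)$, which is at most critical, gives
$$
\mathbb P(|D(v)|\ge k,\ D(v)\text{ small})\le Ck^{-1/2}e^{-cs^2k}.
$$
Now sum against $k^{r-1}$.

If $\tau>20$ and $k\le m/2$, a union bound over spanning trees gives $P_m(k)\le(e\tau e^{-\tau/2})^k\le e^{-\tau k/4}$, which suffices. $\square$

**Attachments.** Put $\theta_t=x_{\Gamma_t}/N$, so that $x_B=\theta_tz_B$ for $B\subseteq\Gamma_t$. For $T\ge1$, let $\mathcal E_T\in\mathcal G$ be the event that, for all $t\ge T$, every component other than $\Gamma_t$ is small and
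$$
t/(2\tau)\le\theta_t\le3t/\tau. \tag{4}
$$
By (F2), $\mathcal E_T$ is typical. In regime (S) with $T$ fixed, $\mathbb P(\mathcal E_T)\to1$ and $\theta_T\to2T$ in probability.

On $\mathcal E_T$, the set $\Gamma_t$ changes only when a small component *attaches* to it. Let the $j$-th attachment after $T$ have time $t_j$ and mass $y_j$. Put $\tau_j=1+\sigma t_j$, $\theta_j=\theta_{t_j-}$, and
$$
w_j=\frac{y_j}{\theta_j+y_j/N},\qquad e_j=\frac1N\Big[w_j^2+w_j^3+(w_j+w_j^\alpha)\,\tau_jy_j(\theta_j+y_j)\Big].
$$
All these variables are $\mathcal G$-measurable.

**Lemma 9.** $\mathbb E\big[\mathbf 1_{\mathcal E_T}\sum_jt_j^{1/20}e_j\big]\le CT^{-1/20}$.

**Proof.** Since $w_j\le y_j/\theta_j$, the quantity $Ne_j$ is at most a sum of six terms $\tau_j\theta_j^ay_j^r$, with
$$
(a,r)=(-2,2),\ (-3,3),\ (0,2),\ (-1,3),\ (0.3,1.7),\ (-0.7,2.7).
$$
Replace $\mathbf 1_{\mathcal E_T}$ by the weaker, predictable condition that (4) holds just before the attachment and the attaching component is small. A component $D$ attaches at rate $\theta_tx_D$. By Lemma 8(c), each term contributes at most $C\int_T^\infty t^{1/20}\,t^{a+2-2r}dt$, since $e^{-c\tau}$ absorbs all powers of $\tau$. In each case $a+2-2r\le-11/10$. $\square$

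### A.2 The coagulation limit

**Lemma 10.** *In both regimes, for fixed $T\ge0$, the variables $\langle x^{3/4}+x^3,\mu^m_T\rangle$ and $\sup_{t\le T}|H_t|/N$ are tight.*

**Proof.** By Lemma 8(a), $\langle(x\wedge1)^{3/4},\mu^m_T\rangle$ and $\langle x^3,\mu^m_{-1}\rangle$ are tight. Put $J_t=\langle x\wedge1,\mu^m_t\rangle$. By Lemma 1 and symmetry, the drift of $\langle x^3,\mu^m_t\rangle$ on $[-1,T]$ is at most
$$
7\iint x^3ye^{-xy/2}\,\mu^m_t(dx)\mu^m_t(dy)\le7J_t\big(2\langle x^3,\mu^m_t\rangle+J_t\big).
$$
Here we used $x^3ye^{-xy/2}\le(x^3+x^2)(y\wedge1)$ and $x^2\le x^3+(x\wedge1)$. Stop when $J_t$ exceeds a large constant and apply Gronwall's inequality. This proves the first claim.

Up to time $-1$, $|H_t|$ is at most the number of negative edges inside components at time $-1$. This number has mean $O(N)$ by (3) and Lemma 8(a). Afterwards $|H_t|$ increases only at a refusal between a pair outside $H_t$. Such refusals occur at total rate at most $\tau N\langle x,\mu^m_t\rangle^2/2$, which proves the second claim. $\square$

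**Proof of Proposition 5.**

*Uniqueness.* Let $\mu$ and $\mu'$ be eternal solutions, and put $E_t(u)=\mu_t(u,\infty)-\mu'_t(u,\infty)$. Equation (1) says that, in $L^1(du)$,
$$
\partial_t\,\mu_t(u,\infty)=\iint\mathbf 1\{x\le u<x+y\}\,xe^{-xy}\,\mu_t(dx)\mu_t(dy).
$$
Put $f(x)=\int_0^x\operatorname{sgn}E_t(u)\,du$ and $G(x,y)=xe^{-xy}[f(x+y)-f(x)]$. For almost every $t$,
$$
\frac{d}{dt}\,d(\mu_t,\mu'_t)=\iint\partial_xG\;E_t(x)\,dx\,\mu_t(dy)+\iint\partial_yG\;E_t(y)\,dy\,\mu'_t(dx).
$$
The integrations by parts are valid because $G$ is Lipschitz in each variable separately and vanishes on the axes. We have
$$
\partial_xG=(1-xy)e^{-xy}[f(x+y)-f(x)]+xe^{-xy}[f'(x+y)-f'(x)].
$$
Since $E_t(x)[f'(x+y)-f'(x)]\le0$, it follows that $E_t(x)\,\partial_xG\le y|E_t(x)|$. Also $|\partial_yG|\le x(1+xy)e^{-xy}\le x$. Hence
$$
\frac d{dt}\,d(\mu_t,\mu'_t)\le\langle x,\mu_t+\mu'_t\rangle\,d(\mu_t,\mu'_t).
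$$
The coefficient is at most $2/|t|$ for $t<0$. Thus $d(\mu_t,\mu'_t)\le C_t\,n^2d(\mu_{-n},\mu'_{-n})\to0$.

*Approximate equation.* Work in regime (S) on $[-T,T]$. Fix a 1-Lipschitz $f$ with $f(0)=0$, and put $\bar\chi=\langle x,\mu^m_T\rangle$. By Lemma 1, the drift of $\langle f,\mu^m_t\rangle$ equals the double integral in (1), evaluated at $\mu^m_t$, up to three errors:

- replacing $\tau$ by 1 costs $O(\sigma T\bar\chi^2)$;
- diagonal terms cost at most $N^{-2}\sum_Bx_B^4e^{-x_B^2/2}=O(\bar\chi/N)$;
- pairs in $H_t$ cost $O(|H_t|/N^2)$, because $x^2y^2e^{-xy/2}$ is bounded.

A merge changes $\langle f,\mu^m_t\rangle$ by at most $2x_Ax_B/N$. So the martingale part has predictable quadratic variation $O(T\bar\chi^2/N)$. By Lemma 10, $\mu^m$ satisfies (1) up to an error that tends to 0 in probability, uniformly on $[-T,T]$.

*Tightness.* The sets $\{\mu:\langle x^{3/4}+x^3,\mu\rangle\le K\}$ are $d$-compact by Helly's theorem, so Lemma 10 gives compact containment. Tails increase with time, so for $t'<t$,
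$$
d(\mu^m_{t'},\mu^m_t)=\langle x,\mu^m_t\rangle-\langle x,\mu^m_{t'}\rangle\le(t-t')\bar\chi^2+o_{\mathbb P}(1).
$$
The processes are therefore tight, with continuous limits.

*Identification.* Convergence in $d$ implies weak convergence of the finite measures $x\mu(dx)$. The function $e^{-xy}[f(x+y)-f(x)]/y$ is bounded and continuous on $(0,\infty)^2$. Every limit thus satisfies (1) almost surely for a countable family of $f$ that determines the tail equation above, and hence for all $f$.

For $t<0$, (3) and Lemma 8(a) give
$$
\mathbb E\,d(\mu^m_t,\nu^m_t)\le\mathbb E\,\frac1N\sum_Dx_D^2n_D\le C|t|^{-5}.
$$
With Lemma 8(b), every limit has $\langle x,\mu_t\rangle\le1/|t|$ for $t<0$ and $\mathbb E\sum_nn^2d(\mu_{-n},\nu_{-n})<\infty$. It is almost surely an eternal solution. This proves existence, and uniqueness then gives convergence in probability. Second moments converge by truncation, since third moments are tight. $\square$

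### A.3 The growth bound

**Proof of Proposition 6.** Let $g(x)=1-e^{-x}$. Suppressing $t$, put
$$
V=\langle g,\mu\rangle,\quad\chi=\langle x,\mu\rangle,\quad W=\langle x^2,\mu\rangle,\quad\psi(x)=\int ye^{-xy}\mu(dy).
$$
The function $V$ is nondecreasing in $t$ and positive. Lemma 8(a) and Proposition 5 give $0<V_0\le V_t\le C(1+t)$ for $t\ge0$. Since $x^2/g(x)\le x+x^2$, the Cauchy–Schwarz inequality gives $\chi^2\le V(\chi+W)$. Thus
$$
\chi\le V+\sqrt{VW}. \tag{5}
$$

Equation (1) extends to $f=x^2$ by monotone convergence. Using $g(x+y)-g(x)=e^{-x}g(y)$, we obtain
$$
V'=\int g(x)\psi(x+1)\,\mu(dx),\qquad\chi'=\int x\psi(x)\,\mu(dx),\qquad W'=3\int x^2\psi(x)\,\mu(dx).
$$
The function $x^2/g(x)$ increases and $\psi(x+1)$ decreases. Chebyshev's association inequality for the probability measure $g\mu/V$ gives
$$
\int x^2\psi(x+1)\,\mu(dx)\le WV'/V .
$$
Next, $\psi(x)-\psi(x+1)\le\int y^2e^{-xy}\mu(dy)$. For all $\ell,v>0$ we have $v^2e^{-v}\le\ell ve^{-v}+ve^{-\ell/2}$. Applying this with $v=xy$ yields
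$$
(W/V^3)'\le3\big(\ell\chi'+e^{-\ell/2}\chi^2\big)/V^3. \tag{6}
$$

Fix $T\ge2$ and let $A=\max(1,\sup_{[0,T]}W/V^3)$, which is finite. By (5), $\chi\le C\sqrt A\,V^2\le C\sqrt A\,T^2$ on $[0,T]$. Choose $\ell=2\log(AT^5)$, so that $\int_0^Te^{-\ell/2}\chi^2\,dt\le C$. For $t\le T$, integration by parts gives
$$
\int_0^t\frac{\chi'}{V^3}\le\frac{\chi_t}{V_t^3}+3\int_0^t\frac{\chi V'}{V^4}\le C\sqrt A .
$$
Integrating (6), we get $A\le C+C\sqrt A\log(AT^5)$. Hence $A\le C\log^2T$. This bounds $W_T$, and (5) then bounds $\chi_T$. $\square$

### A.4 Freezing

**Proof of Proposition 7.** Write $Q=X(z^2)$, $M=X(z^3)$ and $\Psi=X(z^\alpha)$. Then $\Phi=M+\Psi\ge Q$, and always $X(z)=1$.

We work on $\mathcal E_T$ in the filtration $\mathcal F_t\vee\mathcal G$. Given $\mathcal G$, each edge that joins two components has independent uniform endpoints in them. The other positive edges arrive inside the current components at their original Poisson rates. The acceptance probabilities of Lemma 1 still apply. The numbers $z_B$ change finitely often, either at an attachment or at an *internal merge* of two blocks of $\Gamma_t$.

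*Step 1 (attachments).* Consider attachment $j$, of a component $D$, and drop the index $j$. The new edge meets the block $A\subseteq\Gamma_{t-}$ with probability $z_A/N$. Define the *ideal step* to add all of $D$ to $A$. With $h=w/N$, it produces the values
$$
\tilde z_B=(1-h)z_B+w\mathbf 1\{B=A\}.
$$
Conditionally on the past,
$$
\mathbb E\tilde z_B=z_B,\qquad\sum_B\operatorname{Var}\tilde z_B\le w^2,\qquad\sum_B|\tilde z_B-z_B|\le2w. \tag{7}
$$
By concavity, the ideal step does not increase $\Psi$ in mean. Also
$$
\mathbb E\sum_B\tilde z_B^3=(1-h)^2(1+2h)\sum_Bz_B^3+3(1-h)w^2Q+w^3 .
$$
Since $(1-h)^2(1+2h)\le1$, it increases $M$ by at most $(3w^2Q+w^3)/N$ in mean.

The real step equals the ideal step if $D$ is a single block and the edge is accepted. Put $\xi=0$ in that case. Otherwise put $\xi=b_D$, the number of blocks of $D$ before the attachment. The real partition refines the ideal one, so its value of $M$ is no larger. It has at most $\xi$ additional blocks, each with $z\le w$. So its value of $\Psi$ exceeds the ideal value by at most $w^\alpha\xi/N$.

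No earlier positive edge joins $D$ to $\Gamma_{t-}$. By Lemma 1, the refusal probability is at most
$$
\sum_A\frac{z_A}N\,\tau\theta z_Ay=\tau\theta yQ .
$$
By (3), $\xi\le2n_D+\mathbf 1\{\text{refused}\}$.

Let $q\ge1$ be a deterministic nondecreasing function, and let $\zeta\ge T$ be a stopping time with $Q_t\le q(t)$ on $[T,\zeta)$. Then
$$
\mathbb E\big[\xi_j\mathbf 1\{t_j\le\zeta\}\mid\mathcal G\big]\le q(t_j)\,\tau_jy_j(\theta_j+y_j). \tag{8}
$$
For the process stopped at $\zeta$, the increments at attachment $j$ therefore satisfy
$$
\mathbb E[\Delta\Psi\mid\mathcal G]\le q(t_j)e_j,\qquad\mathbb E[\Delta M\mid\mathcal G]\le3q(t_j)e_j. \tag{9}
$$

*Step 2 (internal merges).* Blocks with values $z\ge z'$ merge at rate at most $N^{-1}\theta^2zz'e^{-\tau\theta^2zz'}$. Since $(z+z')^\alpha-z^\alpha\le\alpha z'^\alpha$, the merge has
$$
N\Delta M\le6z^2z',\qquad N\Delta\Psi\le-\tfrac3{10}z'^{\alpha}. \tag{10}
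$$
Thus $\Phi$ can increase only if $20z^2z'^{3/10}>1$. In that case $z'^{17/10}<20(zz')^2$, and so $z'^{13/10}\le C(zz')^{26/17}$. The drift of $\Phi$ due to internal merges is at most
$$
\frac C{N^2}\sum_{z\ge z'}z^3z'^{\alpha}\;\theta^2(zz')^{26/17}e^{-\tau\theta^2zz'}\le C\theta^2(\tau\theta^2)^{-26/17}M\Psi\le Ct^{-18/17}\Phi^2. \tag{11}
$$
The last step uses $\tau\ge1$ and $\tau\theta\ge t/2$.

*Step 3 (the event $\Phi_T\le T^{1/80}$ is typical).* Fix $T\ge2$. With probability tending to 1 as $m\to\infty$,
$$
M_T\le C\log^2T,\qquad Q_t\le C_1t^{1/20}\quad(2\le t\le T). \tag{12}
$$
In regime (S), this follows from Propositions 5 and 6 and (4), because $M\le\theta^{-3}\langle x^2,\mu^m\rangle$ and $Q\le\theta^{-2}\langle x,\mu^m\rangle$. In regime (W), it follows from $z_B\le N\le C$.

To bound $\Psi_T$, fix $T_1\ge2$. The component $\Gamma_{T_1}$ has at most $1+|H_{T_1}|$ blocks, and $z^\alpha\le1+z$. So $\Psi_{T_1}$ is tight by Lemma 10.

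Apply Step 1 from time $T_1$ with $q(t)=C_1t^{1/20}$, stopping when $Q_t>q(t)$. Internal merges decrease $\Psi$. By (9) and Lemma 9, attachments increase it by at most $C$ in mean. By Markov's inequality and (12), for every $a>0$,
$$
\mathbb P\big(\Psi_T>\tfrac12T^{1/80}\big)\le\mathbb P(\mathcal E_{T_1}^c)+\mathbb P(\Psi_{T_1}>a)+2(a+C)T^{-1/80}+o(1).
$$
Let $m$, $T$, $a$ and $T_1$ tend to infinity in this order.

*Step 4 (proof of (i)).* Put $K=T^{1/40}$. Let $\mathcal A_T$ be the event that $\mathcal E_T$ holds, $\sum_je_j\le T^{-1/20}$, and $\Phi_T\le\sqrt K$. It is typical by Lemma 9 and Step 3. On $\mathcal A_T$, let $\zeta$ be the first time $t\ge T$ with $\Phi_t>K$. Off $\mathcal A_T$, let $\zeta=T$.

By (9) with $q=K$ and by (11), for large $T$,
$$
\mathbb E[\Phi_\zeta\mathbf 1_{\mathcal A_T}]\le\sqrt K+4KT^{-1/20}+CK^2T^{-1/17}\le2\sqrt K .
$$
Hence $\mathbb P(\mathcal A_T,\ \zeta<\infty)\le2/\sqrt K$. So $\{\zeta=\infty\}$ is typical, which proves (i).

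*Step 5 (proof of (ii)).* First let $\varphi\in C_c^2(0,\infty)$, and let constants depend on $\varphi$. We split $X_\zeta(\varphi)-X_T(\varphi)$ into four sums and bound the expected absolute value of each.

1. *Ideal steps.* By (7) and Taylor's formula, each has conditional mean $O(w_j^2/N)$ and conditional variance $O(w_j^2/N^2)$. Both are $O(e_j)$. Their sum contributes $O(T^{-1/40})$.

2. *Differences between real and ideal steps.* Each is at most $Cw_j\xi_j/N$, since $\varphi$ is Lipschitz and vanishes at 0. By (8) they contribute $O(KT^{-1/20})$.

3. *Internal merges with $z'\le T^{-1/2}$.* By (10), each changes $X(\varphi)$ by at most $Cz'/N\le CT^{-3/20}|\Delta\Psi|$. Since $\Psi\ge0$, (9) shows that the total decrease of $\Psi$ through internal merges has mean at most $\sqrt K+KT^{-1/20}$. These merges contribute $O(T^{-3/20}\sqrt K)$.

4. *Internal merges with $z\ge z'>T^{-1/2}$.* Their total rate is at most $N\theta^2e^{-\tau\theta^2/T}$, and each changes $X(\varphi)$ by at most $C/N$. Once $\sigma T\le1$, we have $t/\tau\ge T/2$ for all $t\ge T$. Then (4) gives $\tau\theta^2/T\ge t/8$. These merges contribute at most $C\int_T^\infty t^2e^{-t/8}dt$.

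All four bounds tend to 0 as $T\to\infty$. Since $\{\zeta=\infty\}$ is typical, (ii) holds for this $\varphi$.

For general $\varphi$ and any $\gamma>0$, choose $\tilde\varphi\in C_c^2(0,\infty)$ with $|\varphi-\tilde\varphi|\le\gamma(z^\alpha+z^3)$. Then $|X_t(\varphi)-X_t(\tilde\varphi)|\le\gamma\Phi_t$. Apply (i) at a fixed large time $T_0$ to bound $\Phi_t$ for all $t\ge T_0$. Then let $\gamma\to0$, and finally $T_0\to\infty$. $\square$

### A.5 The shattering law

**Proof of Theorem 2 and of (2).** For $\varphi\in C_c^2(0,\infty)$, or for $\varphi(z)=z^2$, define the deterministic number
$$
Y_T(\varphi)=\int\varphi\Big(\frac x{2T}\Big)\frac{\mu_T(dx)}x .
$$
By Proposition 5 and $\theta_T\to2T$, the sum $N^{-1}\sum_B\varphi(x_B/\theta_T)$ over all blocks tends to $Y_T(\varphi)$ in probability. Since $|\varphi(z)|\le Cz^2$, Lemma 8(c) shows that blocks outside $\Gamma_T$ contribute $O(T^{-3})$ in mean on $\mathcal E_T$. With Proposition 7(ii), this shows that $X_\infty(\varphi)-Y_T(\varphi)$ is negligible.

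The first term does not depend on $T$, and the second does not depend on $m$. Therefore $Y_T(\varphi)$ is Cauchy as $T\to\infty$, and $X_\infty(\varphi)$ converges in probability to its limit $Y(\varphi)$. This limit does not depend on the sequence $\delta(m)$.

On $C_c^2(0,\infty)$, $Y$ is a positive linear functional. So it is integration against a Radon measure $\pi$. By Proposition 7(i), $\Phi_\infty$ is tight, which forces $\int(z^\alpha+z^3)\,d\pi<\infty$. The approximation at the end of Step 5 now gives $X_\infty(\varphi)\to\int\varphi\,d\pi$ for every continuous $\varphi=o(z^\alpha+z^3)$.

Put $\rho(dz)=z\,\pi(dz)$. Taking $\varphi=z$ shows that $\rho$ is a probability measure, and its second moment is $\int z^3d\pi<\infty$. Taking $\varphi=zf(z)$ gives the first claim, and the limits of $Y_T$ give (2). Finally,
$$
N\,\mathrm{Rec}=\frac m{m-1}\big(Q_\infty-\sigma^3\big)\longrightarrow c_* .\qquad\square
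$$

### A.6 The critical window

**Proof of Theorem 3.** We use the following principle. Suppose a sequence can be approximated arbitrarily well in probability, as $m\to\infty$, by sequences that converge in distribution. Then its laws are Cauchy in the Lévy–Prokhorov metric, so it converges in distribution.

*Reduction to a fixed time.* At time $T$, let $U=\sum_Bx_B^2$ over blocks and $S=\sum_Dx_D^2$ over components. Then
$$
|U/S-Q_T/N|\le(S-x_{\Gamma_T}^2)/x_{\Gamma_T}^2 .
$$
The right side is negligible by Lemma 8(c) and (4). By Proposition 7(ii), $\mathrm{Rec}-U/S$ is negligible. By (F3), $S$ has an almost surely positive limit in distribution. It therefore suffices to show that $(U,S)$ converges in distribution for fixed $T$.

*Truncation.* Call the components at time $-T'$ *atoms*, and list their masses as $x_1\ge x_2\ge\cdots$. By (3) and Lemma 8(a), every atom is a block with probability $1-O(1/T')$. By the principle, we may fix $T'$ and consider the process started at $-T'$ with the atoms as blocks.

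Let $(U^k,S^k)$ be the corresponding sums when the process runs on the first $k$ atoms only. The law of this finite system is continuous in $x_1,\dots,x_k$, $N$ and $\sigma$. So $(U^k,S^k)$ converges in distribution by (F3). In the rest of this argument, "negligible" refers to $m\to\infty$ followed by $k\to\infty$. We show that $S-S^k$ and $U-U^k$ are negligible.

In the limiting construction of (F3), the limit of $S^k$ increases to the limit of $S$. Since $S^k\le S$, it follows that $S-S^k$ is negligible.

Let $b_i$ and $b_i^k$ be the masses of the block of atom $i$ in the full and truncated systems. Then $U=\sum_ix_ib_i$, and for $j\le k$,
$$
|U-U^k|\le(S-S^j)+\sum_{i\le j}x_i|b_i-b_i^k|.
$$
It remains to show that $b_i-b_i^k$ is negligible for fixed $i$.

*The omitted atoms do not matter.* Let $D\supseteq D^k$ be the components of atom $i$ in the two systems, and put $y=x_{D\setminus D^k}$. Since $x_iy\le S-S^k$ and $x_i$ has a positive limit, $y$ is negligible. Consider two bad events.

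- Some negative edge joins $D\setminus D^k$ to $D$. Given the positive edges, this has probability at most $\tau x_Dy$.
- Some connected piece $P$ of $D\setminus D^k$ sends two positive edges to $D^k$. Condition on the positive edges among the first $k$ atoms, on those that avoid $D^k$, and on which pieces outside $D^k$ are adjacent to it. The number of edges from $P$ to $D^k$ is then Poisson with mean at most $(T+T')x_Dx_P/N$, conditioned to be positive. Such a variable exceeds 1 with probability at most that mean. So this event has conditional probability at most $(T+T')x_Dy/N$.

Both bounds are negligible. Suppose neither event occurs. We claim that, at every time up to $T$, the nonempty traces of the full blocks on $D^k$ are the truncated blocks.

We argue by induction over the positive edges. A block that meets both a piece $P$ and $D^k$ contains the unique edge between them. So an edge touching $P$ never merges two distinct nonempty traces. An edge inside $D^k$ is refused in one system exactly when it is refused in the other, because all negative edges inside $D$ lie inside $D^k$. This proves the claim. Hence $|b_i-b_i^k|\le y$, and $\mathrm{Rec}$ converges in distribution. The approximating limits depend on the sequence $\delta(m)$ only through $\lambda$.

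*Large $\lambda$.* Let $\lambda_n\to\infty$. Choose an increasing sequence $m_n$ so large that $\delta_n=\lambda_nm_n^{-1/3}\le1/n$, and that the laws of $\lambda_n^{3/4}\mathrm{Rec}$ and $\lambda_n^{3/4}\mathcal R_{\lambda_n}$ are within Lévy–Prokhorov distance $1/n$. The sequence $(m_n,\delta_n)$ lies in regime (S), with $N\sim\lambda_n^{3/4}$. Theorem 2 gives $\lambda_n^{3/4}\mathcal R_{\lambda_n}\to c_*$ in probability. Since $0\le\mathcal R_\lambda\le1$, it follows that $\Lambda(\lambda)\to1$. $\square$

**Proof of Corollary 4.** (i) No block ever mixes entities, and declarations between entities do not affect pairs inside one entity. Each entity therefore follows the one-cluster pipeline under the restricted order, which is uniform.

(ii) By Cramér's theorem, the majority is wrong with probability $m^{-\kappa I+o(1)}$. If $\kappa I<\frac13$, regime (S) holds and Theorem 2 applies. If $\kappa I>\frac13$, use the bound $O(\delta m^{1/3})$ of Gui and Shen (2026) on the expected lost fraction, with $\delta$ replaced by this error probability. $\square$
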